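\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\def\Ib{{\mathbb I}}
\def\Tc{{\cal T}}
\def\Bc{{\cal B}}
\def\eopp{\hfill{\vrule height7pt width7pt depth0pt}\medskip}
\def\Prf{\noindent {\em Proof:}\, }
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{SHORTEST GIVENS REPRESENTATIONS OF OUTPUT NORMAL PAIRS
ON A COUPLING GRAPH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every real stable observable pair with $n$ states and $d$ outputs is similar
to an output normal pair whose update consists of $nd$ Givens rotations.
Call a fixed sequence of rotation planes universal if it represents all such
pairs up to similarity. We ask how short a universal sequence can be when
the update is done in place and every plane is an edge of a given connected
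graph on the $n+d$ registers. For $d=1$ the minimum is exactly
$\lfloor n/2\rfloor+\tau$, where $\tau$ is the least number of edges in a
subgraph that has odd degree at every state register. For $d=1$ we also find
all universal sequences of length $n$ and decide which are identifiable.
For $d\ge2$, if the output registers induce a connected subgraph, the minimum
lies between $nd$ and $nd+d$, and it equals $nd$ outside one explicit family
of graphs. On a chain with the outputs at one end, for any $d$, the shortest
universal sequence is unique up to three elementary moves.
\end{abstract}

{\bf AMS Classifications:} 93B10, 93B15, 65F18, 05C70

{\bf Key words.} Output normal pairs, Givens rotations, orthogonal filters,
identifiability, matchings, $T$-joins

\newpage
\section{INTRODUCTION}\label{Intro}

An adaptive filter changes its coefficients but keeps its connections.
One pattern of connections must therefore serve for every system that
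may have to be identified. We consider real pairs $(A,C)$, with $A$ of size
$n\times n$ and $C$ of size $d\times n$, that are output normal (ON):
\begin{equation}\label{ON}
A^*A+C^*C=\Ib_n .
\end{equation}
Riedel and Mullhaupt \cite{RM} show that every stable observable pair is
similar to an ON pair of the form
\begin{equation}\label{Shift}
\begin{pmatrix}C\\A\end{pmatrix}
=G_{f_1}(\theta_1)\cdots G_{f_{nd}}(\theta_{nd})
\begin{pmatrix}\Ib_n\\0\end{pmatrix},
\end{equation}
where $G_f$ is a Givens rotation in the coordinate plane $f$. They obtain
particular sequences of planes from particular canonical forms, such as the
observer triangular system output normal (OTSON) form.

We ask which other sequences of planes will do, and how many rotations are
needed when only some planes are available. For the second question, each
state must return to the register from which it was read. Let $S$ be a set of
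$d$ output registers and $X$ a set of $n$ state registers. An update
{\em in place} clears $S$, applies $L$ rotations, and then finds the output
in $S$ and the new state in $X$:
\begin{equation}\label{InPlace}
\begin{pmatrix}C\\A\end{pmatrix}=U_w(\theta)J,\qquad
U_w(\theta)=G_{f_1}(\theta_1)\cdots G_{f_L}(\theta_L).
\end{equation}
Here $J$ has the columns $e_x$, $x\in X$, and $w=f_1\cdots f_L$ is the
{\em wiring}. The wiring is {\em universal} if every stable observable pair is
similar to a pair (\ref{InPlace}). The available planes are the edges of a
connected {\em coupling graph} $\Gamma$ on $S\cup X$. Let $\ell(\Gamma)$ be
the least length of a universal wiring on $\Gamma$.

Counting parameters gives $\ell(\Gamma)\ge nd$. For one output, the true
value can be half as large again. Theorem \ref{JoinThm} shows that
\begin{equation}\label{Main}
\ell(\Gamma)=\lfloor n/2\rfloor+\tau(\Gamma)\qquad(d=1),
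\end{equation}
where $\tau(\Gamma)$ is the size of a smallest edge set with odd degree at
every state register. The parameter count is attained exactly when a matching
covers the state registers. Still for $d=1$, we list all the universal
sequences in (\ref{Shift}). There are $n!\,(n+1)^{k-1}/k!$ of them,
where $k=\lceil n/2\rceil$, and $n!$ of these are identifiable.

The excess nearly disappears when $d\ge2$ and $S$ induces a connected
subgraph. Then $\ell(\Gamma)\le nd+d$. Moreover $\ell(\Gamma)=nd$, except
possibly when $n$ is even and $S$ induces a path whose two ends are cut
vertices of $\Gamma$. Finally, for any $d$, let $\Gamma$ be a chain with the
outputs at one end. We show that a wiring which represents one pair whose
first $n$ observability rows are independent is already universal, and that
it reduces to the OTSON wiring.

Section \ref{Earlier} compares these results with earlier ones.
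Section \ref{DefSect} gives the definitions and three constructions of
universal wirings. Section \ref{JoinSect} proves (\ref{Main}), and Section
\ref{TreeSect} classifies the single output wirings of length $n$.
Sections \ref{MultiSect} and \ref{ChainSect} treat several outputs.

{\em Notation:}
The transpose of $A$ is $A^*$, and $e_j$ is a coordinate vector.
For $f=\{j,k\}$ with $j<k$, the matrix $G_f(\theta)$ differs from the identity
in $g_{jj}=g_{kk}=\cos\theta$ and $g_{jk}=-g_{kj}=\sin\theta$.
A signature matrix is diagonal with entries $\pm1$. We write $Q$ for the
stack of $C$ on $A$, with rows indexed by $S\cup X$ and columns by $X$.
An orthogonal equivalence is a map $Q\mapsto(\Ib_d\oplus T)^*QT$ with $T$
orthogonal. A matrix that acts on some of the registers is extended by the
identity on the others. Wirings are concatenated as their matrices are
multiplied, so the rightmost rotation acts first. A set is even or odd
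according to its size.

\section{REPRESENTATIONS AND ROTATION COUNTS}\label{Earlier}

Many individual structures with the minimal number of parameters are known.
For one output, the basic example is the normalized lattice of Gray and
Markel \cite{GM}. Reordering its rotations gives the five-diagonal and
snake-shaped forms \cite{CD}. Rao and Kailath \cite{RK} design orthogonal
filters with nearest neighbor links. Multivariable lossless systems have the
minimal structures of Do\u{g}anata and Vaidyanathan \cite{DV} and the
recursive balanced realizations of Hanzon, Olivi and Peeters \cite{HOP}.
In these works and in \cite{RM}, the connections are produced by the synthesis
algorithm. Here they are prescribed, and a lower bound must hold for all
wirings at once.

Coupling graphs are used by Brennen, O'Leary and Bullock \cite{BOB},
who factor a given unitary matrix into rotations along any connected graph.
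That takes a quadratic number of rotations. A linear number is possible for
us because the basis of the state space is free.

The closest results that we know concern inverse eigenvalue problems.
Duarte \cite{Du} constructs a symmetric matrix on any tree from strictly
interlacing spectra. Hassani Monfared and Mallik \cite{HM1} do the same for
real skew-symmetric matrices on trees with ``nearly even branching.'' In
\cite{HM2} they show that a connected graph carries a skew-symmetric matrix
with distinct eigenvalues exactly when some matching misses at most one
vertex. The trees in Theorem \ref{TreeThm} are their trees, and the existence
part of that theorem is a discrete time analogue of their recursion. In their
problem an edge carries one matrix entry, so a graph without the matching
simply fails. A wiring can use an edge several times, and (\ref{Main}) gives
the exact cost of overcoming the failure. To our knowledge, neither this cost
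nor the classifications below have been determined before.

Two of our tools are standard. Lemma \ref{Cascade} is the cascade
factorization of a lossless system, and Lemma \ref{Exchange} is one step of
the triangular reduction in \cite{RM} or of the Schur recursion in \cite{HOP}.
We prove both in a form that records the registers used.

\section{DEFINITIONS AND EXISTENCE}\label{DefSect}

\begin{defn}
A wiring for $(S,X)$ is a finite list $w$ of two-element subsets of $S\cup X$.
It represents the pairs (\ref{InPlace}). It is connected if its members form
a connected graph on $S\cup X$. It is universal for $(S,X)$ if every real
stable observable pair with $|X|$ states and $|S|$ outputs is similar to a
represented pair. The empty wiring is universal when $X$ is empty.
\end{defn}

The first lemma allows us to test a wiring on marginally stable pairs.

\begin{lem}\label{Closed}
A wiring is universal if and only if every ON pair, stable or not, is
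orthogonally equivalent to a represented pair. A wiring that is not universal
misses a nonempty open set of stable ON pairs. A universal wiring has length
at least $nd$.
\end{lem}

\Prf
We use two facts from \cite[Sections 2 and 3]{RM}: a stable observable pair
is similar to an ON pair, and an ON pair is stable exactly when it is
observable. A similarity between stable ON pairs is orthogonal, since both
observability Gramians equal $\Ib_n$.

The ON stacks form a connected Stiefel manifold of dimension $nd+n(n-1)/2$.
The unobservable stacks form a proper algebraic subset, so the stable stacks
are open and dense. The stacks orthogonally equivalent to represented ones
form a smooth image of the product of an $L$-torus and $O(n)$.
This image is closed, which gives the first two claims. If it is the whole
manifold, then $L\ge nd$ by Sard's theorem.
\eopp

\begin{lem}\label{Signs}
If $w$ is connected and $E$ is a signature matrix, then $U_w(\theta)EJ$ and
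$U_w(\theta)J$ range over the same set of stacks.
\end{lem}

\Prf
The entries of $E$ on $S$ do not affect $EJ$, so we may assume $\det E=1$.
By connectedness, $E$ is a product of matrices $G_f(\pi)$ with $f$ in $w$.
Moving $G_f(\pi)$ past a rotation changes at most the sign of its angle.
We move it until it is absorbed by a rotation in the plane $f$.
\eopp

\begin{lem}[Cascade]\label{Cascade}
Let $X$ be the disjoint union of $X_1$ and $X_2$, at least one of which is even.
If $w_i$ is universal for $(S,X_i)$, $i=1,2$, then $w_2w_1$ is universal for
$(S,X)$.
\end{lem}

\Prf
Let $Q$ be an ON stack. The blocks of the real Schur form of $A$ can be placed
in any order. By the parity assumption, $A$ therefore has a real invariant
subspace of dimension $|X_2|$. After an orthogonal equivalence, the columns
$X_2$ of $Q$ vanish in the rows $X_1$ and form an ON stack for $(S,X_2)$.
After a change of basis in $X_2$, they are the columns $X_2$ of some
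$U_2=U_{w_2}(\theta)$.

The columns $X_2$ of $U_2^*Q$ are the vectors $e_x$. By orthogonality, its
columns $X_1$ vanish in the rows $X_2$ and form an ON stack for $(S,X_1)$.
A change of basis in $X_1$ commutes with $U_2$, and a suitable one gives
$U_2^*Q=U_{w_1}(\theta')J$.
\eopp

Let $v\in X$. A {\em fan from $v$} is a list $p$ of the $d$ edges of a tree
on $S\cup\{v\}$, with edges nearer to $v$ standing further to the right.
Every unit vector supported on $S\cup\{v\}$ has the form $U_p(\theta)e_v$.
To see this, annihilate its entries from the leaves toward $v$, and use the
last rotation to fix the sign.

\begin{lem}[Exchange]\label{Exchange}
Let $u\in S$ and $v\in X$, and let $p$ be a fan from $v$. Put
$S'=(S\cup\{v\})\setminus\{u\}$ and $X'=X\setminus\{v\}$.
If $w'$ is universal for $(S',X')$, then $w'p$ is universal for $(S,X)$.
\end{lem}

\Prf
Choose the state basis so that row $u$ of $Q$ vanishes outside column $v$.
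The columns $X'$ then form an ON stack for $(S',X')$. After a change of basis
in $X'$, they are the columns $X'$ of some $U'=U_{w'}(\theta)$.
The columns $X'$ of $U'^*Q$ are the vectors $e_x$, so its column $v$ is a unit
vector supported on $S\cup\{v\}$. Hence $U'^*Q=U_p(\theta')J$.
\eopp

These two constructions spend $d$ rotations per state. The third spends $d$
extra rotations, and it will join two odd sets.

\begin{lem}[Detour]\label{Detour}
Let $S=\{o_1,\dots,o_d\}$, let $p$ be the fan from $v$ along the path
$v,o_1,\dots,o_d$, and put $S'=\{v,o_1,\dots,o_{d-1}\}$.
Let $X$ be the disjoint union of $\{v\}$, $X_1$ and an even set $X_2$.
If $w_1$ is universal for $(S,X_1)$ and $w_2$ is universal for $(S',X_2)$,
then $w_2\,p\,w_1\,p$ is universal for $(S,X)$.
\end{lem}

\Prf
The matrix $P=U_p(\pi/2,\dots,\pi/2)$ is a signed permutation that carries
the registers $S$ to $S'$. Thus the matrices $PU_{w_1}P^*$ are those of a
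relabeled copy of $w_1$, which is universal for $(S',X_1)$.
By Lemmas \ref{Cascade} and \ref{Exchange}, every ON stack is orthogonally
equivalent to one of the form $U_{w_2}PU_{w_1}P^*U_p(\theta)J$.
Since $P^*U_p(\theta)e_v$ is a unit vector on $S\cup\{v\}$, we have
$P^*U_p(\theta)J=U_p(\theta')J$ for some $\theta'$.
\eopp

We apply these lemmas on a tree $\Tc$ in which $S$ induces a subtree.
A {\em branch} is a component of $\Tc-S$. One edge joins it to $S$. The branch
is {\em attached} at the output end of this edge, and the state end is its
{\em root}. If $n\ge1$, one of three cases holds:
\begin{itemize}
\item[(a)] The branches can be divided into two nonempty groups, one of which
contains an even number of states.
\item[(b)] There is one branch.
\item[(c)] There are two branches and both are odd.
\end{itemize}

\section{SINGLE OUTPUT WIRINGS}\label{JoinSect}

In this section and the next, $d=1$ and $S=\{o\}$.

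\begin{defn}
A join is a set of edges in which every state register has odd degree.
The least size of a join in $\Gamma$ is $\tau(\Gamma)$.
\end{defn}

These are the $T$-joins of graph theory, with $T=X$ for even $n$ and
$T=X\cup\{o\}$ for odd $n$. In a rooted tree, let $h_v$ be the number of
descendants of $v$, including $v$. Induction from the leaves shows that exactly
one edge set has odd degree at all vertices other than the root. It joins $v$
to its parent when $h_v$ is odd. If the tree has an even number of vertices,
this set has odd degree at the root as well.

\begin{thm}\label{JoinThm}
For $d=1$ and every connected coupling graph,
\[
\ell(\Gamma)=\lfloor n/2\rfloor+\tau(\Gamma).
\]
\end{thm}

Call a rotation {\em active} if $\sin\theta\ne0$. An inactive rotation is a
signature matrix. The lower bound rests on the fact that multiple eigenvalues
require cycles among the active rotations.

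\begin{lem}\label{Mult}
Let the $k\times k$ matrix $U$ be a product, in any order, of signature
matrices and $k-1+\beta$ active rotations whose planes form a connected
multigraph on the $k$ coordinates. For every $\lambda\in{\mathbb C}$ and
every coordinate $j$,
\begin{equation}\label{MultEq}
\dim\{x\in{\mathbb C}^k: Ux=\lambda x,\ x_j=0\}\le\beta .
\end{equation}
In particular, each eigenvalue of $U$ has multiplicity at most $\beta+1$.
\end{lem}

\Prf
We may assume $|\lambda|=1$. First let $\beta=0$, so that the planes form a
tree. Let $Ux=\lambda x$ and apply the factors of $U$ to $x$ one at a time.
An edge $f$ splits the tree into two parts. No factor except $G_f$ can change
the sum of the squared moduli over either part. This sum is the same for $x$
and for $\lambda x$, so $G_f$ does not change it either. Hence every factor
preserves the modulus of every entry.

If $x_j=0$, entry $j$ is therefore zero throughout. The rotation on an edge
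$\{j,m\}$ gives this entry the modulus $|x_m\sin\theta|$, so $x_m=0$.
By connectedness, $x=0$.

For general $\beta$, choose a spanning tree. Replace each of the other $\beta$
rotations by ${\rm diag}(1,-1)$ in its plane, and call the new product $V$.
Each replacement has rank one, because
\[
\det\begin{pmatrix}\cos\theta-1&\sin\theta\\-\sin\theta&\cos\theta+1
\end{pmatrix}=0 .
\]
Thus $U-V$ has rank at most $\beta$. By the tree case applied to $V$,
the matrix $U-V$ is injective on the space in (\ref{MultEq}).
\eopp

\noindent{\em Proof of Theorem \ref{JoinThm}:}\,
Let $w$ be a universal wiring on $\Gamma$ of length $L$. It is connected,
since a component without $o$ would give every represented $A$ an orthogonal
direct summand.

For odd $n$, choose $U\in O(n+1)$ with $U^2=-\Ib_{n+1}$.
For even $n$, choose $U=1\oplus U'$ with $U'\in O(n)$ and $U'^2=-\Ib_n$.
Both descriptions are invariant under conjugation by $1\oplus T$, $T\in O(n)$.
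By Lemma \ref{Closed}, we may therefore assume $UJ=U_w(\theta)J$.
The remaining columns agree up to sign, so $U=U_w(\theta)E$ for a signature
matrix $E$.

Let the active rotations divide the $n+1$ registers into $q$ components, and
let a component $K$ contain $|K|-1+\beta_K$ active rotations. Since $w$ is
connected, at least $q-1$ rotations are inactive. Hence
\begin{equation}\label{Count}
L\ge n+\sum_K\beta_K .
\end{equation}
The matrix $U$ is a direct sum of real blocks $U_K$, and Lemma \ref{Mult}
applies to each block.

If $n$ is odd or $o\notin K$, then $U_K^2=-\Ib$. So $K$ is even, the eigenvalue
$\sqrt{-1}$ has multiplicity $|K|/2$, and $\beta_K\ge|K|/2-1$.
If $n$ is even and $o\in K$, that eigenvalue has multiplicity $(|K|-1)/2$ and
all its eigenvectors vanish at $o$. Then $\beta_K\ge(|K|-1)/2$.
For either parity of $n$, summation gives
$\sum\beta_K\ge\lfloor n/2\rfloor+1-q$. By (\ref{Count}),
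\[
L\ge\lfloor n/2\rfloor+(n+1-q).
\]
Spanning trees of the components have $n+1-q$ edges in all. They contain a
join, because every component without $o$ is even. Thus
$n+1-q\ge\tau(\Gamma)$, which proves the lower bound.

A smallest join has no cycle, so it extends to a spanning tree $\Tc$ with
$\tau(\Tc)=\tau(\Gamma)$. We construct a universal wiring of length
$\lfloor n/2\rfloor+\tau(\Tc)$ on any tree $\Tc$ by induction on $n$.

In case (a) we use Lemma \ref{Cascade}. Both $\lfloor n/2\rfloor$ and $\tau$
are additive over the two groups.

In case (b) we exchange $o$ with the root $v$ of the branch, at the cost of one
rotation. If $n$ is even, $\lfloor n/2\rfloor$ drops by one and $\tau$ is
unchanged. If $n$ is odd, the edge $\{o,v\}$ lies in the join, so $\tau$ drops
by one and $\lfloor n/2\rfloor$ is unchanged.

In case (c), let the branches be $Y$ and $Y'$, and let $v$ be the root of $Y$.
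We use Lemma \ref{Detour} with $X_1=Y'$ and $X_2=Y\setminus\{v\}$. The joins of
the two smaller trees make up the join of $\Tc$ without the edge $\{o,v\}$.
The length is
\[
2+\frac{|Y'|-1}{2}+\frac{|Y|-1}{2}+\tau(\Tc)-1=\frac n2+\tau(\Tc).
\]
This completes the induction.
\eopp

\begin{cor}\label{Match}
For $d=1$ and connected $\Gamma$, we have
$n\le\ell(\Gamma)\le\lfloor3n/2\rfloor$. The lower value holds if and only if
a matching of $\Gamma$ covers $X$. The upper value holds for the star with
center $o$.
\end{cor}

\Prf
A join has odd degree at $2\lceil n/2\rceil$ vertices. So it has at least
$\lceil n/2\rceil$ edges, with equality exactly when it is a matching.
The join of a spanning tree has at most $n$ edges, and that of the star has $n$.
\eopp

\section{UNIQUENESS OF TREE REPRESENTATIONS}\label{TreeSect}

A connected wiring of length $n$ lists the edges of a tree. We root the tree
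at $o$ and write $\theta_v$ for the angle on the edge from $v$ to its parent.
Reversing the sign of $\theta_v$ is an equivalence by the signature matrix that
negates the descendants of $v$. The essential parameters are therefore the
cosines $c_v=\cos\theta_v$. We call the wiring {\em identifiable} if each
similarity class of stable observable pairs comes from at most one vector of
cosines.

\begin{thm}\label{TreeThm}
Let $d=1$. A wiring of length $n$ is universal if and only if it lists, in any
order, the edges of a spanning tree that has a matching covering $X$.
Each similarity class of stable observable pairs then comes from at most
\begin{equation}\label{Hook}
n!\Big/\prod_{v\in X}h_v
\end{equation}
vectors of cosines, with equality on a nonempty open set of pairs.
Such a wiring is identifiable if and only if the tree is a path with $o$ at
one end.
\end{thm}

\Prf
Necessity is Corollary \ref{Match}, applied to the graph of the wiring.
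Now take any tree wiring and write
$U_w(\theta)=\left(\begin{smallmatrix}D&C\\B&A\end{smallmatrix}\right)$.
If some $|c_v|=1$, then $A$ is not stable, so assume that all $|c_v|<1$.
Working up from the leaves, define
\begin{equation}\label{Rec}
g_v=\prod_{y\text{ child of }v}\phi_y,\qquad
\phi_v(z)=\frac{c_v-zg_v(z)}{1-c_vzg_v(z)},
\end{equation}
and define $g_o$ by the first formula. We claim that
\begin{equation}\label{Transfer}
D+zC(\Ib_n-zA)^{-1}B=g_o(z),\qquad |z|<1 .
\end{equation}

Put $\xi=(\Ib_n-zA)^{-1}B$ and apply the rotations one at a time to the vector
$(1,z\xi)$. The result has the left side of (\ref{Transfer}) in register $o$
and $\xi$ in $X$. It suffices to show that the rotation joining $v$ to its
parent multiplies the parent's entry by $\phi_v(z)$. Assume this for the
children of $v$. Let $a,b$ be the entries of the parent and of $v$ just before
the rotation, and let $a',b'$ be the entries just after it. The later rotations
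at $v$ take $b'$ to $\xi_v$, and the earlier ones take $z\xi_v$ to $b$.
Hence $b=zg_vb'$, whatever their order. Together with
\[
a'=c_va\pm b\sin\theta_v,\qquad b'=c_vb\mp a\sin\theta_v,
\]
this gives $a'=\phi_va$ and proves (\ref{Transfer}).

Let $\Bc_h$ be the set of functions
$\prod_{j=1}^h(\lambda_j-z)/(1-\lambda_jz)$, where the $\lambda_j$ lie in the
open unit disk and are the roots of a real polynomial. These are the real
Blaschke products of degree $h$ with the value $(-1)^h$ at $z=1$.
The Schur step $(c,g)\mapsto\phi=(c-zg)/(1-czg)$ is a bijection from
$(-1,1)\times\Bc_{h-1}$ to $\Bc_h$. Its inverse is
\begin{equation}\label{Schur}
c=\phi(0),\qquad zg=(c-\phi)/(1-c\phi).
\end{equation}
So $\phi_v\in\Bc_{h_v}$ and $g_o\in\Bc_n$. The realization in (\ref{Transfer})
is thus minimal, and the eigenvalues of $A$ are the zeros of $g_o$.
Observable pairs with one output are similar exactly when their characteristic
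polynomials agree. Hence similarity classes correspond to elements of $\Bc_n$.

Given $g_o$, we find all vectors of cosines by working down from the root.
At each vertex $v$ we factor $g_v$ into functions $\phi_y\in\Bc_{h_y}$, one for
each child $y$, and apply (\ref{Schur}) to each factor.
If a matching covers $X$, it is the join of the tree, so each vertex has at most
one child with odd $h_y$. A real polynomial can be factored into real
polynomials of any prescribed degrees with the right sum, if at most one of
these degrees is odd. The procedure therefore never fails, and the wiring is
universal.

The number of choices at $v$ is at most $(h_v-1)!/\prod_yh_y!$, with equality
when $g_v$ has real simple zeros. The product of these multinomial
coefficients, with $h_o=n+1$, is (\ref{Hook}). Different choices give
different cosines, by (\ref{Rec}). Lemma \ref{RealZeros} in Appendix A shows
that the bound is attained on an open set. It equals one exactly when no vertex
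has two children.
\eopp

We return to the form (\ref{Shift}), in which the states are shifted by one
register. Here $o=1$ and $X=\{2,\dots,n+1\}$. Let $t_i$ be the transposition of
the two members of $f_i$, and put
\[
f_i'=t_1t_2\cdots t_{i-1}(f_i),\qquad w'=f_1'\cdots f_n' .
\]

\begin{thm}\label{ShiftThm}
Let $d=1$. The product (\ref{Shift}) represents every stable observable pair
up to similarity if and only if
\begin{itemize}
\item[1)] $t_1\cdots t_n$ is the cycle $\gamma:j\mapsto j+1\pmod{n+1}$, and
\item[2)] the tree with edges $f_1',\dots,f_n'$ has a matching covering $X$.
\end{itemize}
Under 1), it represents the same stacks as the wiring $w'$ does in place.
With $k=\lceil n/2\rceil$, exactly $n!\,(n+1)^{k-1}/k!$ sequences satisfy
1) and 2), and $w'$ is identifiable for exactly $n!$ of them.
\end{thm}

\Prf
The proof of Lemma \ref{Closed} applies to (\ref{Shift}). A universal product
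must therefore represent $(A,C)=(\Ib_n,0)$, which is equivalent only to itself.
For those angles, $U=\prod G_{f_i}(\theta_i)$ is a signed permutation matrix
with permutation $\gamma$. So the $n$ planes are connected and form a tree.
The edge $f_i$ splits the registers into sets $Y$ and $Y'$, and all the other
rotations respect this splitting. Hence the block $U_{Y',Y}$ has norm
$|\sin\theta_i|$. This block contains an entry $\pm1$. Thus every
$G_{f_i}(\theta_i)$ is a signed transposition, and 1) follows.

Assume 1). The transpositions $t_i'$ of the $f_i'$ satisfy
$t_n'\cdots t_1'=t_1\cdots t_n=\gamma$, so $w'$ is a tree. Write
$G_{f_i}(\theta_i)=G_{f_i}(\theta_i-\pi/2)G_{f_i}(\pi/2)$ and move the quarter
turns to the right. Then (\ref{Shift}) becomes $U_{w'}(\theta')EJ$, where
$\theta_i'=\pm(\theta_i-\pi/2)$ and $E$ is a fixed signature matrix.
Lemma \ref{Signs} and Theorem \ref{TreeThm} now give the criterion.

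The map from $f_1\cdots f_n$ to $w'$ is a bijection on sequences, so we count
the $w'$, following D\'enes \cite{De}. A tree has $n!$ edge orders, and the
product for each order is one of the $n!$ cycles of length $n+1$.
Relabeling $X$ permutes these cycles transitively and preserves condition 2).
The number of sequences is thus the number of labeled trees having a matching
that covers $X$.

Such a matching is unique in its tree, and there are $(2k)!/(2^kk!)$
possibilities for it. A forest on $N$ vertices with component sizes
$m_1,\dots,m_r$ lies in $N^{r-2}\prod m_i$ spanning trees \cite{Moon}.
So each matching lies in $2^k(n+1)^{n-k-1}$ trees. For both $n=2k$ and
$n=2k-1$, the product of these numbers is $n!\,(n+1)^{k-1}/k!$.
The same argument counts the identifiable sequences by the $n!$ paths that
start at $o$.
\eopp

For $n=1,\dots,5$ the counts are $1,2,12,60,720$. The OTSON product
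$G_{n,n+1}\cdots G_{1,n+1}$ of \cite{RM} gives a path. The product
$G_{1,2}G_{2,3}\cdots G_{n,n+1}$ satisfies 1) but gives the star with center
$o$, and it represents only real spectra.

\section{MULTIPLE OUTPUT WIRINGS}\label{MultiSect}

With one output, every occurrence of case (c) costs a detour. With two or
more, one output can stay at the branch point while another is exchanged into
a branch.

\begin{lem}\label{OneSite}
Let $d\ge2$, let $S$ induce a subtree of the tree $\Tc$, and let all branches be
attached at one register $a\in S$. Then $\Tc$ carries a universal wiring of
length $nd$.
\end{lem}

\Prf
We use induction on $n$. Case (a) follows from Lemma \ref{Cascade}.
In cases (b) and (c), let $v$ be the root of a branch $Y$. Since $d\ge2$, the
subtree on $S$ has a leaf $u\ne a$. Exchange $u$ with $v$, at the cost of $d$
rotations. The new output set $S'$ induces a subtree that contains $a$ and $v$.
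The states of $Y\setminus\{v\}$ are all attached at $v$, which settles case (b).
In case (c), the set $Y\setminus\{v\}$ is even and the other branch is attached
at $a$. Apply the induction hypothesis to each, and then Lemma \ref{Cascade}.
\eopp

\begin{thm}\label{MultiThm}
Let $d\ge2$, let $\Gamma$ be connected, and let $S$ induce a connected subgraph.
Then $nd\le\ell(\Gamma)\le nd+d$. If $\ell(\Gamma)>nd$, then $n$ is even,
$S$ induces a path, and both ends of this path are cut vertices of $\Gamma$.
\end{thm}

\Prf
Choose a spanning forest of $\Gamma$ with one output in each component.
Let $X_a$ be the set of states in the component of $a\in S$, and call $a$ odd
if $X_a$ is odd. Any spanning tree $\Tc_S$ of the subgraph on $S$ completes the
forest to a spanning tree of $\Gamma$.

Arrange the odd outputs in pairs, with at most one left over. By Lemmas
\ref{Cascade} and \ref{OneSite}, it remains to treat $X_a\cup X_b$ for each pair
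$\{a,b\}$. The set $X_a$ contains an odd branch $Y$, with root $v$, say.
The even set $X_a\setminus Y$ can be split off by the same lemmas. This leaves
$Y\cup X_b$.

Suppose that $\Tc_S$ has a leaf $u\notin\{a,b\}$. Exchange $u$ with $v$.
The even set $Y\setminus\{v\}$ is then attached at $v$, and $X_b$ is attached at
$b$. Lemmas \ref{OneSite} and \ref{Cascade} give $d$ rotations per state.

Otherwise $\Tc_S$ is a path from $a$ to $b$. Apply Lemma \ref{Detour} with
$X_1=X_b$ and $X_2=Y\setminus\{v\}$, taking $w_1$ and $w_2$ from Lemma
\ref{OneSite}. This costs $d$ extra rotations. It happens for at most one pair,
so $\ell(\Gamma)\le nd+d$.

If there is a third odd output, we can pair $a$ with it instead. So the detour
is needed only if $\Tc_S$ is a path and the odd outputs are exactly its ends.
This forces $n$ to be even. If the subgraph on $S$ has a vertex of degree at
least three, we can choose $\Tc_S$ not to be a path. If this subgraph is a cycle,
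we can obtain $\Tc_S$ by deleting an edge other than $\{a,b\}$. If it is a path
with an end $u$ that is not a cut vertex of $\Gamma$, we can choose the forest
with $X_u$ empty. In each of these cases there is no detour.
\eopp

Some exception is necessary. Let $n=2$ and let $\Gamma$ be the path
$v,o_1,\dots,o_d,v'$. By Lemma \ref{Closed}, a universal wiring represents a
pair with $C=0$ and $A^2=-\Ib_2$. Both $A_{v,v'}$ and $A_{v',v}$ are then nonzero.
So the wiring contains the $d+1$ edges of the path as a subsequence in each of
the two directions. These subsequences share at most one term, and hence
$\ell(\Gamma)\ge2d+1$.

\section{UNIQUENESS OF THE OTSON WIRING ON A CHAIN}\label{ChainSect}

Let $d\ge1$ and $N=n+d$. Let $\Gamma$ be the chain $1,2,\dots,N$, with
$S=\{1,\dots,d\}$. A wiring is now a word in the letters $s_i=\{i,i+1\}$.
Repeated use of Lemma \ref{Exchange} gives the universal word
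\begin{equation}\label{Omega}
\omega=p_n\cdots p_2p_1,\qquad p_j=s_js_{j+1}\cdots s_{j+d-1}.
\end{equation}
Its stacks are lower triangular, so $\omega$ is the nearest neighbor version of
the OTSON representation. Consider the following moves, of which 1), 2) and 4)
may be applied anywhere in a word.
\begin{itemize}
\item[1)] Commutation: $s_is_j\leftrightarrow s_js_i$ for $|i-j|>1$.
\item[2)] Turnover: $s_is_{i+1}s_i\leftrightarrow s_{i+1}s_is_{i+1}$.
\item[3)] Retiming: $ws_i\leftrightarrow s_iw$ for $i>d$.
\item[4)] Fusion: $s_is_i\to s_i$.
\item[5)] Deletion: $ws_i\to w$ for $i<d$.
\end{itemize}
No move changes the set of represented pairs, up to orthogonal equivalence.
This is clear for 1) and 4). Both sides of 2) are Euler parameterizations of
$SO(3)$, move 3) changes the state basis, and move 5) drops a rotation of two
cleared registers.

\begin{defn}
A pair $(A,C)$ is regular if the first $n$ rows of its observability matrix,
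the stack of $C,CA,CA^2,\dots$, are linearly independent.
\end{defn}

\begin{thm}\label{ChainThm}
For a wiring $w$ of any length on the chain with the outputs at one end,
the following are equivalent:
\begin{itemize}
\item[i)] $w$ is universal.
\item[ii)] $w$ represents at least one regular pair.
\item[iii)] $w$ can be transformed into $\omega$ by moves 1)--5).
\end{itemize}
\end{thm}

The reduction below is an instance of the partial conjugation of Coxeter
groups studied by He \cite{He}. We need only the word property
\cite[Section 3.3]{BB}, with $s_i$ read as a transposition. Moves 1) and 2)
connect any two reduced words of a permutation, and they can bring two equal
letters together in any word that is not reduced.

We also use the usual normal form. Each permutation $\pi$ has a reduced word
\begin{equation}\label{Normal}
b_N\cdots b_2b_1,\qquad b_j=s_js_{j+1}\cdots s_{j+k_j-1},
\end{equation}
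where $k_j$ is the number of entries larger than $j$ that precede $j$ in the
list $\pi(1),\dots,\pi(N)$. Every choice of $0\le k_j\le N-j$ occurs once.

\medskip
\Prf
Clearly iii) implies i). The shift register
$Q=\left(\begin{smallmatrix}\Ib_n\\0\end{smallmatrix}\right)$ is stable and
regular, and regularity is invariant under similarity. So i) implies ii).

We next transform an arbitrary word into the form (\ref{Normal}) with all
$k_j\le d$. Suppose that we have reached $w_jb_{j-1}\cdots b_1$, where
$k_1,\dots,k_{j-1}\le d$ and all letters of $w_j$ have index at least $j$.
Moves 1), 2) and 4) make $w_j$ reduced and then bring it to the form
$w's_js_{j+1}\cdots s_m$. Here the final string may be empty, and the letters of
$w'$ have index greater than $j$. If $m\ge j+d$, then $s_m$ commutes with
$b_{j-1}\cdots b_1$, whose indices are at most $j+d-2$. We move $s_m$ to the right
end and retime it to the left end, where it joins $w'$. Repeating this leaves a
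string $b_j$ with $k_j\le d$ and completes the step.

Let $\pi$ be the permutation of the final word. Write $\pi=\pi'\sigma$, where
$\sigma$ permutes $S$ and $\pi'$ is increasing on $S$. The lengths of $\pi'$ and
$\sigma$ add, so moves 1), 2) and 5) remove $\sigma$. Sorting the first $d$
entries increases no $k_j$, and it makes $k_j=0$ for those $d$ entries. We thus
reach a word (\ref{Normal}) in which all $k_j\le d$ and at least $d$ of the $k_j$
vanish.

Consider a stack $Q$ represented by this word, with its columns numbered
$1,\dots,n$. The rotations of $b_j$ fix $e_l$ for $j>l$. Those of
$b_1,\dots,b_l$ involve only the registers up to $l+d$. Hence $Q_{l,m}=0$ for
$m>l$. If $l\le n$ and $k_l<d$, they involve only the registers up to $l+d-1$,
and $Q_{l,l}=0$ as well.

Let $r_l$ be row $l$ of the observability matrix. It is row $l$ of $Q$ for
$l\le d$, and $r_l=r_{l-d}A$ for $l>d$. By triangularity and induction, $r_l$ is
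a combination of the first $l$ rows of $Q$, for $l\le n$. If $Q_{l,l}=0$, then
$r_1,\dots,r_l$ are supported in $l-1$ columns and the pair is not regular.
Thus ii) forces $k_1=\dots=k_n=d$. The other $d$ numbers $k_j$ must then vanish,
and the word is $\omega$.
\eopp

\begin{cor}\label{ChainCor}
On the chain with the outputs at one end, no regular pair is represented with
fewer than $nd$ rotations. The universal wirings of length $nd$ are exactly
those obtained from $\omega$ by moves 1)--3). A wiring of length $nd$ is
universal if and only if the pair obtained by setting every angle to $\pi/2$ is
regular.
\end{cor}

\Prf
Moves 4) and 5) shorten a word and the others keep its length. This gives the
first two claims. Moves 1)--3) conjugate the permutation of a word by a
permutation of $X$, and the permutation of $\omega$ sends $d+j$ to $j$.
So a universal word of length $nd$, with all angles $\pi/2$, gives the shift
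register up to a relabeling of the states and the signs of the entries.
Its first $n$ observability rows are distinct coordinate vectors up to sign,
so it is regular. The converse is Theorem \ref{ChainThm}.
\eopp

\section{DISCUSSION}

The results give several rules for choosing an orthogonal product
representation.

1) For one output, a shortest universal wiring on a connected graph can be
found in polynomial time. A smallest join is computed by the algorithm of
Edmonds and Johnson \cite{EJ}, and the rest of the construction is explicit.

2) For one output, an identifiable universal wiring of length $n$ exists
exactly when the graph has a Hamiltonian path starting at the output.
Identifiability is thus a much stronger demand on the graph than universality.

3) The extra rotations are needed for nonreal poles. The obstruction was found
at a limiting pair, but by Lemma \ref{Closed} a wiring that is too short misses
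an open set of stable pairs. It cannot even approximate them.

4) On a chain with the outputs at one end, a wiring of length $nd$ can be
tested by evaluating it at a single point.

Three problems are left open, all for $d\ge2$. We have not determined
$\ell(\Gamma)$ when the outputs induce a disconnected subgraph. In the
exceptional family of Theorem \ref{MultiThm}, we know it only to within $d$.
We also have no classification of the universal products (\ref{Shift}) with
unrestricted planes, as Theorem \ref{ShiftThm} provides for $d=1$.

\section{APPENDIX A: ATTAINING THE NUMBER OF REPRESENTATIONS}

\begin{lem}\label{RealZeros}
For any rooted tree with $n$ states, there is a nonempty open set of
$g_o\in\Bc_n$ with the following property. Whatever factorizations are chosen in
the proof of Theorem \ref{TreeThm}, every $g_v$ has only real simple zeros.
\end{lem}

\Prf
Call a family of functions in $\Bc_h$, indexed by small $\epsilon>0$,
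{\em graded} if its zeros are real and equal $\epsilon^{a_j}(1+o(1))$, where
$0<a_1<\dots<a_h$. Factors of a graded family are graded. We show that the step
(\ref{Schur}) takes a graded $\phi$ to a graded $g$.

The elementary symmetric functions of the zeros of $\phi$ satisfy
$\sigma_k=\epsilon^{a_1+\dots+a_k}(1+o(1))$, and $c=\sigma_h$.
By (\ref{Schur}), the zeros of $g$ are the roots of
\[
\sum_{k=0}^{h-1}(\sigma_k-\sigma_h\sigma_{h-k})(-z)^{h-1-k}.
\]
Each coefficient is $\sigma_k(1+o(1))$. For $1\le j<h$, substitute
$z=\epsilon^{a_j}\zeta$. The terms $k=j-1$ and $k=j$ have the same order in
$\epsilon$, and they dominate the others. After scaling, the polynomial tends to
$\pm\zeta^{h-1-j}(\zeta-1)$. The simple root $\zeta=1$ gives a real zero
$\epsilon^{a_j}(1+o(1))$ of $g$. This accounts for all $h-1$ zeros.

Now give $g_o$ the zeros $\epsilon,\epsilon^2,\dots,\epsilon^n$. There are
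finitely many sequences of choices, and all the resulting families are graded.
For one sufficiently small $\epsilon$, all of them have real simple zeros.
Real simple zeros stay real and simple, and vary continuously, under small real
perturbations. So the property holds in a neighborhood of this $g_o$.
\eopp

\end{document}
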